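\documentclass[journal]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{braket}

\def\II{\mathbb I}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{Lmm}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Dfn}{Definition}
\newtheorem{Crl}{Corollary}

\begin{document}

\title{A short proof of the equivalence of privacy amplification, error correction, and data compression with quantum side information}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Privacy amplification (PA), error correction (EC), and data compression (DC) with quantum side information are known to be equivalent in the one-shot scenario, by results of Renes and of Tsurumaru.
The equivalence concerns a dual pair of linear functions and a pure tripartite state in Tsurumaru's standard form, with secrecy measured by the purified distance.
We give a short, self-contained proof of this theorem in the same finite-dimensional setting, covering both standard forms and sub-normalized states.
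We show by elementary matrix algebra that the secrecy of the hashed key and the success probability of the best decoder are the maximum of one linear functional over one set of positive operators.
The proof needs neither the duality of min- and max-entropies nor an entropic uncertainty relation.
The equality case of the non-smooth uncertainty relation, on which the earlier proofs rest, follows as a corollary.
\end{abstract}

\section{Introduction}

Privacy amplification (PA) turns a partly secret string into a secret key \cite{Renner}.
Error correction (EC) and data compression (DC) have the opposite aim, which is to let a receiver recover a string from partial information \cite{DW}.
When the side information is quantum, complementarity ties these aims together: hiding the outcome of a $z$-basis measurement from one party corresponds to revealing the outcome of an $x$-basis measurement to another \cite{Koashi,Renes11}.

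The main theorem of Tsurumaru (Ref.~\cite{Tsurumaru}, Theorem 1) makes this correspondence exact.
Suppose that the hash function of PA and the syndrome function of EC and DC are dual linear functions, and that the inputs come from one pure state in the standard form (Definitions \ref{dfn:dual} and \ref{dfn:standard} below).
Then the security index of PA, based on the purified distance, equals the optimal failure probabilities of EC and DC.
The part concerning PA and DC is due to Renes (Ref.~\cite{Renes18}, Corollary 11).

Here we give a simpler proof of the whole theorem.
Let $C$ be the error correcting code, let $Z_c$ be the Pauli $Z$ operator with pattern $c$, and let $\rho_{AB}$ be the state of everything except the eavesdropper.
We consider the number
\begin{equation}
\max\Big\{\Tr(T\rho_{AB})\,:\,T\ge0,\ \sum_{c\in C}Z_cTZ_c\le\II\Big\},
\label{eq:intro}
\end{equation}
and evaluate it in two ways.

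First, the fidelity of the key with an ideal key is a sum of trace norms, and thus a maximum of a bilinear form.
One application of the Cauchy--Schwarz inequality shows that its square is (\ref{eq:intro}).

Second, a decoder gives an operator $T$, and in the standard form an operator $T$ gives a decoder, each by a one-line formula.
Hence (\ref{eq:intro}) is also the optimal success probability.

This argument is related to earlier work as follows.

The previous proofs that we know of are those of Refs.~\cite{Renes18,Tsurumaru} and the concise version in Ref.~\cite{Renes24} (Sections 2.2, 2.3, 4 and Appendix A there).
They have three layers.
At the bottom is the duality of min- and max-entropies, which K\"onig, Renner, and Schaffner proved with semidefinite programming duality and Uhlmann's theorem \cite{KRS}.
From this duality and data processing one derives an entropic uncertainty relation \cite{TR} and its equality case \cite{Coles,Renes18}.
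Finally one splits the $n$ qubits into a key register and a syndrome register, and applies the equality to the key register.
The proof below uses none of these layers.
In return it treats only the entropies that occur in the theorem, whereas the method of Refs.~\cite{Coles,Renes18} also covers other dual pairs of entropies.

Several of our ingredients have known sources.
Up to normalization, (\ref{eq:intro}) is the program of Piani et al.\ for the robustness of asymmetry, and they also form a measurement from the orbit of its optimizer (Ref.~\cite{Piani}, Eq.~(19) and Theorem 3).
The use of the trace norm in Lemma \ref{lmm:PA} is a matrix form of Uhlmann's theorem \cite{Uhlmann}, which has served before to linearize the max-entropy (Ref.~\cite{Tomamichel}, Section 6.1.3) and to build phase error decoders \cite{Tsurumaru20}.
Lemma \ref{lmm:V} is essentially the recovery map of Ref.~\cite{Renes24}, Lemma A.1.
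Lemma \ref{lmm:Hmin} is the familiar formula for the guessing probability \cite{Holevo,YKL,KRS}, and we prove it by the argument of Barnett and Croke \cite{BC}.
Our contribution is to connect PA and decoding directly through (\ref{eq:intro}), which makes the entropic machinery unnecessary.
Every lemma is proved in full.

\section{Notation}

\subsection{Spaces and bases}

All Hilbert spaces are finite dimensional, and $A$ consists of $n$ qubits.
Bit strings are added modulo 2, and logarithms are to base 2.
The $z$ basis of $A$ is $\{\ket{z}\}$, and the $x$ basis is $\ket{\tilde x}=2^{-n/2}\sum_z(-1)^{x\cdot z}\ket z$.
For $u\in\{0,1\}^n$ the Pauli operator $Z_u$ on $A$ acts as
\begin{equation}
Z_u\ket z=(-1)^{u\cdot z}\ket z,\qquad Z_u\ket{\tilde x}=\ket{\widetilde{x+u}}.
\end{equation}
We omit tensor factors of the identity.

We write $Z^A$ and $X^A$ for the outcomes of measuring $A$ in the two bases, and $\rho_{Z^AE}$, $\rho_{X^AB}$ for the states after these measurements.
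A sub-normalized state $\rho$ satisfies $0<\Tr\rho\le1$.

\subsection{Norms and entropies}

The trace, Hilbert--Schmidt, and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$, and $\|\cdot\|$.
We use three facts about rectangular matrices:
\begin{align}
\|Y\|_1&=\max_{\|W\|\le1}{\rm Re}\Tr(WY),\label{eq:N1}\\
\|Y\|_2&=\max_{\|S\|_2=1}{\rm Re}\Tr(YS),\label{eq:N2}\\
\|YS\|_1&=\big\|\sqrt{Y^\dagger Y}\sqrt{SS^\dagger}\big\|_1.\label{eq:N3}
\end{align}
The first follows from the singular value decomposition, and the second is the Cauchy--Schwarz inequality.
The third holds because $\|YS\|_1=\Tr\sqrt{S^\dagger Y^\dagger YS}=\Tr\sqrt{YSS^\dagger Y^\dagger}$.

As in Ref.~\cite{Tsurumaru}, the conditional entropies of a sub-normalized state $\rho_{KE}$ are defined by
\begin{align}
2^{-H_{\min}(K|E)_\rho}&=\min\{\Tr\sigma:\rho_{KE}\le\II_K\otimes\sigma_E\},\\
2^{H_{\max}(K|E)_\rho}&=\max_{\sigma\ge0,\,\Tr\sigma=1}\big\|\sqrt{\rho_{KE}}\sqrt{\II_K\otimes\sigma_E}\big\|_1^2.
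\end{align}

\section{The three algorithms}

We recall the definitions of Ref.~\cite{Tsurumaru}.
Fix a sub-normalized state $\rho_{ABE}$, an integer $0\le m\le n$, and surjective linear functions $f:\{0,1\}^n\to\{0,1\}^m$ and $g:\{0,1\}^n\to\{0,1\}^{n-m}$.
Probabilities are weighted so that they sum to $\Tr\rho$.

\subsection{Privacy amplification (PA)}

Alice hashes $Z^A$ to the key $f(Z^A)$.
When the key is $k$, Eve holds
\begin{equation}
\rho_E^k=\sum_{z:f(z)=k}\bra z\rho_{AE}\ket z.
\end{equation}
The security index is
\begin{equation}
Q^{{\rm PA},f}(\rho_{Z^AE}):=\Tr\rho-2^{H_{\max}(f(Z^A)|E)_\rho-m}.
\label{eq:QPA}
\end{equation}
For normalized $\rho$, this is the squared purified distance to the nearest ideal key.
Since the key is classical,
\begin{equation}
2^{H_{\max}(f(Z^A)|E)_\rho/2}=\max_{\sigma\ge0,\,\Tr\sigma=1}\sum_k\Big\|\sqrt{\rho_E^k}\sqrt\sigma\Big\|_1.
\label{eq:Hmax}
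\end{equation}

\subsection{Data compression (DC)}

A source emits a string $x$ together with the side information $\tilde\rho_B^x=\bra{\tilde x}\rho_{AB}\ket{\tilde x}$, and $x$ is compressed to $s=g(x)$.
A \emph{decoder} $M$ consists of a positive operator valued measure (POVM) $M^s=\{M^{s,e}\}_{e\in\{0,1\}^n}$ on $B$ for each $s$.
It succeeds if the outcome $e$ equals $x$, which happens with probability
\begin{equation}
p(M):=\sum_x\Tr\big(M^{g(x),x}\tilde\rho_B^x\big).
\end{equation}
The performance index is
\begin{equation}
Q^{{\rm DC},g}(\rho_{X^AB}):=\Tr\rho-\max_Mp(M).
\label{eq:QDC}
\end{equation}

\subsection{Error correction (EC)}

The sender transmits a word $c$ of the code $C=\ker g$.
The channel adds an error $x$, and outputs $y=c+x$ together with $\tilde\rho_B^x$.
The receiver measures $M^{g(y)}$, obtains $e$, and outputs $y+e$.
The index $Q^{{\rm EC},g}(\rho_{X^AB})$ is the smallest probability, over all decoders, that $y+e\ne c$.

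We have $g(y)=g(x)$, and $y+e=c$ exactly when $e=x$.
So the success probability is $p(M)$ for every $c$, and
\begin{equation}
Q^{{\rm EC},g}(\rho_{X^AB})=Q^{{\rm DC},g}(\rho_{X^AB}).
\label{eq:ECDC}
\end{equation}

\section{Main result}

\subsection{Equality of the three indices}

\begin{Dfn}
\label{dfn:dual}
The surjective linear functions $f,g$ are \emph{dual} if their matrices satisfy $fg^{\sf T}=0$.
By counting dimensions, this means that $C=\ker g$ is the row space of $f$.
\end{Dfn}

\begin{Dfn}
\label{dfn:standard}
A sub-normalized state $\rho_{ABE}$ is in the \emph{standard form} if it is pure, and $\rho_{AB}=\rho_{X^AB}$ or $\rho_{AE}=\rho_{Z^AE}$.
\end{Dfn}

\begin{Thm}[Ref.~\cite{Tsurumaru}, Theorem 1]
\label{thm:main}
If $f,g$ are dual and the sub-normalized state $\rho_{ABE}$ is in the standard form, then
\begin{align}
Q^{{\rm PA},f}(\rho_{Z^AE})&=Q^{{\rm EC},g}(\rho_{X^AB})=Q^{{\rm DC},g}(\rho_{X^AB})\nonumber\\
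&=\Tr\rho-2^{H_{\max}(f(Z^A)|E)_\rho-m}\nonumber\\
&=\Tr\rho-2^{-H_{\min}(X^A|B,g(X^A))_\rho}.
\label{eq:main}
\end{align}
\end{Thm}

\subsection{Proof of Theorem \ref{thm:main}}

Throughout, $f,g$ are dual and $\rho_{ABE}$ is pure.
Call an operator $T\ge0$ on $AB$ \emph{admissible} if
\begin{equation}
\sum_{c\in C}Z_cTZ_c\le\II,
\end{equation}
and let $v$ be the maximum of $\Tr(T\rho_{AB})$ over admissible $T$.
By (\ref{eq:QPA}), (\ref{eq:QDC}), and (\ref{eq:ECDC}), it suffices to show that
\begin{equation*}
2^{H_{\max}(f(Z^A)|E)_\rho-m},\quad \max_Mp(M),\quad 2^{-H_{\min}(X^A|B,g(X^A))_\rho}
\end{equation*}
all equal $v$.
This is the content of Lemmas \ref{lmm:PA}, \ref{lmm:decoder}, and \ref{lmm:Hmin}.

Write the state vector as $\sum_{i,j}\Psi_{ij}\ket i_{AB}\ket j_E$ in orthonormal bases, and regard $\Psi$ as a matrix from $E$ to $AB$.
Let $\Psi_z=\bra z_A\Psi$, which maps $E$ to $B$.
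Then
\begin{equation}
\rho_{AB}=\Psi\Psi^\dagger,\qquad
\bra z\rho_{AE}\ket{z'}=(\Psi_{z'}^\dagger\Psi_z)^{\sf T}.
\label{eq:marginals}
\end{equation}

\subsubsection{The PA side}

\begin{Lmm}
\label{lmm:PA}
For every pure $\rho_{ABE}$, we have $2^{H_{\max}(f(Z^A)|E)_\rho-m}=v$.
\end{Lmm}

\begin{proof}
Let $\Pi_k=\sum_{z:f(z)=k}\ket z\bra z_A$, and let $R$ be a space of dimension at least $\dim AB$ and $\dim E$.

The normalized states on $E$ are exactly the operators $\sigma=(SS^\dagger)^{\sf T}$ with $S:R\to E$ and $\|S\|_2=1$.
Also $\rho_E^k=(\Psi^\dagger\Pi_k\Psi)^{\sf T}$ by (\ref{eq:marginals}).
Transposing both positive operators is a complex conjugation and preserves norms, so (\ref{eq:N3}) gives $\|\sqrt{\rho_E^k}\sqrt\sigma\|_1=\|\Pi_k\Psi S\|_1$.

Let $W:AB\to R$ range over the matrices with $\|W\Pi_k\|\le1$ for all $k$.
The blocks $W\Pi_k$ can be chosen independently.
Hence (\ref{eq:Hmax}), (\ref{eq:N1}), and (\ref{eq:N2}) give in turn
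\begin{align}
2^{H_{\max}(f(Z^A)|E)_\rho/2}&=\max_S\sum_k\|\Pi_k\Psi S\|_1\nonumber\\
&=\max_S\max_W{\rm Re}\Tr(W\Psi S)\nonumber\\
&=\max_W\|W\Psi\|_2.
\label{eq:chain}
\end{align}

Now put $T=2^{-m}W^\dagger W$, so that $\|W\Psi\|_2^2=2^m\Tr(T\rho_{AB})$.
Since $C$ is the row space of $f$, the sum $\sum_{c\in C}(-1)^{c\cdot(z+z')}$ is $2^m$ if $f(z)=f(z')$, and $0$ otherwise.
Therefore
\begin{equation}
\sum_{c\in C}Z_cTZ_c=\sum_k\Pi_kW^\dagger W\Pi_k,
\end{equation}
and the constraint on $W$ says exactly that $T$ is admissible.
Every $T\ge0$ has the form $2^{-m}W^\dagger W$, because $\dim R\ge\dim AB$.
Squaring (\ref{eq:chain}) proves the lemma.
\end{proof}

\subsubsection{The EC and DC side}

The standard form enters only through the next lemma, which rebuilds $\rho_{AB}$ from $x$ and the side information.

\begin{Lmm}
\label{lmm:V}
If $\rho_{ABE}$ is in the standard form, there is a matrix $V:B\to AB$ with $V^\dagger V\le\II$ such that
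\begin{equation}
\rho_{AB}=\sum_xZ_xV\tilde\rho_B^xV^\dagger Z_x.
\label{eq:V}
\end{equation}
\end{Lmm}

\begin{proof}
If $\rho_{AB}=\rho_{X^AB}$, take $V=\ket{\tilde0}_A\otimes\II_B$.

If $\rho_{AE}=\rho_{Z^AE}$, the ranges of the $\Psi_z$ are mutually orthogonal by (\ref{eq:marginals}).
Let $P_z$ project onto the range of $\Psi_z$, and take $V=\sum_z\ket z_A\otimes P_z$.
Then $V^\dagger V=\sum_zP_z\le\II$, and
\begin{equation*}
V\bra{\tilde x}_A\Psi=2^{-n/2}\sum_z(-1)^{x\cdot z}\ket z_A\otimes\Psi_z=2^{-n/2}Z_x\Psi.
\end{equation*}
So each of the $2^n$ terms in (\ref{eq:V}) equals $2^{-n}\rho_{AB}$.
\end{proof}

\begin{Lmm}
\label{lmm:decoder}
We have $\max_Mp(M)\le v$, with equality if $\rho_{ABE}$ is in the standard form.
\end{Lmm}

\begin{proof}
Given a decoder $M$, put
\begin{equation}
T=\sum_x\ket{\tilde x}\bra{\tilde x}\otimes M^{g(x),x}.
\end{equation}
Then $\Tr(T\rho_{AB})=p(M)$.
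This $T$ is admissible, since $g(x+c)=g(x)$ for $c\in C$ implies
\begin{equation*}
\sum_{c\in C}Z_cTZ_c=\sum_x\ket{\tilde x}\bra{\tilde x}\otimes\sum_{c\in C}M^{g(x),x+c}\le\II.
\end{equation*}

Conversely, given an admissible $T$ and the matrix $V$ of Lemma \ref{lmm:V}, put
\begin{equation}
M^{s,e}=V^\dagger Z_eTZ_eV\quad\text{if }g(e)=s,
\label{eq:decoder}
\end{equation}
and $M^{s,e}=0$ otherwise.
The strings $e$ with $g(e)=s$ form a coset $a+C$, so
\begin{equation*}
\sum_eM^{s,e}=V^\dagger Z_a\Big(\sum_{c\in C}Z_cTZ_c\Big)Z_aV\le\II.
\end{equation*}
Complete each $M^s$ to a POVM by adding the remainder to any one outcome.
By (\ref{eq:V}), the resulting decoder satisfies
\begin{equation*}
p(M)\ge\sum_x\Tr\big(TZ_xV\tilde\rho_B^xV^\dagger Z_x\big)=\Tr(T\rho_{AB}).\qedhere
\end{equation*}
\end{proof}

\subsubsection{The min-entropy}

At this point the three indices are proved equal.
The last line of (\ref{eq:main}) is the usual formula for the guessing probability.

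\begin{Lmm}[Refs.~\cite{Holevo,YKL,KRS}]
\label{lmm:Hmin}
We have $\max_Mp(M)=2^{-H_{\min}(X^A|B,g(X^A))_\rho}$.
\end{Lmm}

A proof is included in the Appendix.
This completes the proof of Theorem \ref{thm:main}.

\section{Application: Leftover hashing lemmas and coding theorems}

The second main result of Ref.~\cite{Tsurumaru} is that leftover hashing lemmas for PA are equivalent to coding theorems for EC and DC.
It is derived there from Theorem \ref{thm:main} and the uncertainty equality below.
In our order of argument, that equality is itself a consequence of Theorem \ref{thm:main}.

\begin{Crl}[Refs.~\cite{Coles,Renes18}]
\label{crl:UCR}
If the sub-normalized state $\rho_{ABE}$ is in the standard form, then
\begin{align}
H_{\max}(Z^A|E)_\rho+H_{\min}(X^A|B)_\rho&=n,\\
H_{\min}(Z^A|E)_\rho+H_{\max}(X^A|B)_\rho&=n.
\end{align}
\end{Crl}

\begin{proof}
The first identity is Theorem \ref{thm:main} with $m=n$, $f$ the identity, and $g$ trivial.
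Applying a Hadamard gate to every qubit of $A$ and exchanging $B$ with $E$ preserves the standard form, and turns the first identity into the second.
\end{proof}

\begin{Crl}[Ref.~\cite{Tsurumaru}, Corollary 1 and Theorems 2 and 3]
Let $F,G$ be random functions whose values always form a dual pair, and let $\rho_{ABE}$ be in the standard form.
Then the averages
\begin{gather*}
{\rm E}_F\,Q^{{\rm PA},F}(\rho_{Z^AE}),\quad{\rm E}_G\,Q^{{\rm EC},G}(\rho_{X^AB}),\\
{\rm E}_G\,Q^{{\rm DC},G}(\rho_{X^AB})
\end{gather*}
are equal.
Moreover, for any function $r$, the six inequalities $a\le r(b)$ are equivalent, where $a$ is one of these averages and $b$ is $H_{\min}(Z^A|E)_\rho$ or $n-H_{\max}(X^A|B)_\rho$.
\end{Crl}

\begin{proof}
The three values of $a$ agree by averaging (\ref{eq:main}).
The two values of $b$ agree by Corollary \ref{crl:UCR}.
\end{proof}

\section{Summary and outlook}

We proved that the indices of PA, EC, and DC agree for dual linear functions and states in the standard form, by identifying each of them with $\Tr\rho-v$.
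The proof also expresses an optimal decoder in terms of an optimal $T$ through (\ref{eq:decoder}).
It applies without change to any pure state that admits a matrix $V$ as in Lemma \ref{lmm:V}.

We have not treated the smooth version of Corollary \ref{crl:UCR}.
It plays no role in the main theorems, but Ref.~\cite{Tsurumaru} uses it in the application to quantum key distribution.
It would be interesting to know whether the smooth and R\'enyi versions of the equivalence have equally direct proofs.

\appendix[Proof of Lemma \ref{lmm:Hmin}]

We follow Barnett and Croke \cite{BC}.
Let $D$ store the syndrome, and put $\omega_x=\tilde\rho_B^x\otimes\ket{g(x)}\bra{g(x)}_D$.
By definition,
\begin{equation*}
2^{-H_{\min}(X^A|B,g(X^A))_\rho}=\min\{\Tr\sigma:\sigma\ge\omega_x\text{ for all }x\}.
\end{equation*}
For a POVM $N=\{N_x\}$ on $BD$, let $q(N)=\sum_x\Tr(N_x\omega_x)$.
A decoder gives the POVM $N_e=\sum_sM^{s,e}\otimes\ket s\bra s$, and a POVM gives the decoder $M^{s,e}=\bra sN_e\ket s$.
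In both cases $p(M)=q(N)$, so $\max_Mp(M)=\max_Nq(N)$.

If $\sigma\ge\omega_x$ for all $x$, then $q(N)\le\Tr\sigma$ for every $N$.
For the converse, let $N$ be optimal and put $\sigma=\frac12\sum_x(N_x\omega_x+\omega_xN_x)$, so that $\Tr\sigma=q(N)$.
Fix a string $y$ and a projector $P$.
For $0\le t\le1$, the operators
\begin{equation*}
N_x(t)=(\II-tP)N_x(\II-tP)+\delta_{xy}(2t-t^2)P
\end{equation*}
form a POVM with $N(0)=N$.
The derivative of $q(N(t))$ at $t=0$ is $2\Tr(P(\omega_y-\sigma))$, and by optimality it is at most $0$.
Since $P$ and $y$ are arbitrary, $\sigma\ge\omega_y$ for all $y$.
\hfill$\square$

\end{document}
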